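# Tight Oracle Bounds for Soft-Margin Smallest Intersecting Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls are needed to approximate the soft-margin smallest intersecting ball of $n\ge3$ compact convex objects. Let $C\in[1/n,1]$ be the penalty parameter. Let $R\ge12$ be the ratio of a known upper bound on the input diameter to a known lower bound on the optimum, and for $0<\varepsilon\le1$ put
$$\Lambda=\frac{R^2}{\varepsilon}+\max\{1-2C,0\}\,\frac{R^2}{\varepsilon^2}.$$
We assume that $\Lambda$ exceeds an absolute constant, that the dimension is a large enough polynomial in $n$ and $\Lambda$, and that a round contains polynomially many calls. Then a $(1+\varepsilon)$-approximation takes $\Theta(\Lambda)$ rounds and $\Theta(n\Lambda)$ calls of linear optimization, with or without randomization. Hence, in this model, the algorithm of Zheng and Tan is optimal up to its factor $\log n$ for every fixed $C<1/2$, and the exponent of $\varepsilon$ changes at $C=1/2$. If only the center is required, randomization reduces the number of calls to $\Theta(n\Lambda\min\{1,C\Lambda\})$. With projection oracles the number of rounds is $\Theta(\sqrt\Lambda)$. For $C\le\Lambda^{-1/3}$, a center takes $n\min\{C\Lambda,\sqrt{C\Lambda}\}$ randomized projection calls, up to a logarithmic factor.

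## 1 Introduction

Given $n$ compact convex objects, the *soft-margin smallest intersecting ball* (Soft-SIB) problem asks for a ball that minimizes its radius plus $C$ times its total distance to the objects. At $C=1$ this is the smallest intersecting ball (SIB) problem. At $C=1/n$ it is the geometric median problem for convex sets.

Zheng and Tan [1] introduced Soft-SIB and gave an approximation algorithm that reaches the objects through one subroutine, which optimizes a linear function over each of them. For both SIB and Soft-SIB they use the subroutine $O(R^2\log n/\varepsilon^2)$ times, where $R$ is the ratio of the diameter to the optimum. They name mirror-prox and random sampling as possible routes to a faster rate or to sublinear time.

In this paper, we determine how far such improvements can go when the objects are given by oracles. The answers depend on $R$ and $\varepsilon$ only through
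$$\Lambda=\frac{R^2(\varepsilon+\gamma)}{\varepsilon^2},\qquad\text{where }\gamma=\max\{1-2C,0\}.$$

**Table 1** Oracle complexity of Soft-SIB

| Oracle | Output | Cost | Bound in [1] | This paper |
|---|---|---|---|---|
| Linear, §4 | Solution | Rounds | $O(R^2\log n/\varepsilon^2)$ | $\Theta(\Lambda)$ |
| | Solution | Calls | $O(nR^2\log n/\varepsilon^2)$ | $\Theta(n\Lambda)$ |
| | Center | Deterministic calls | same | $\Theta(n\Lambda)$ |
| | Center | Randomized calls | same | $\Theta(n\Lambda\min\{1,C\Lambda\})$ |
| Projection, §5 | Either | Rounds | – | $\Theta(\sqrt\Lambda)$ |
| | Center | Randomized calls, $C\le1/\Lambda$ | – | $\Theta(nC\Lambda)$ |
| | Center | Randomized calls, $1/\Lambda\le C\le\Lambda^{-1/3}$ | – | $\Omega(n\sqrt{C\Lambda})$ and $O(n\sqrt{C\Lambda}+n\log\Lambda)$ |
| | Center | Randomized calls, $C\ge\Lambda^{-1/3}\ge1/n$ | – | $\Omega(n\Lambda^{1/3})$ |

*Note: A solution includes a point of every object. Unmarked rows hold for both deterministic and randomized algorithms. All rows assume $n\ge3$, $R\ge12$, large $\Lambda$, and known bounds on the diameter and the optimum. The lower bounds need high dimension, as specified in the theorems.*

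***Contributions.*** Our results are listed in Table 1. They show three things about these oracle models.

First, the soft margin has a price. With linear optimization, the number of rounds is of order $R^2/\varepsilon$ for $C\ge1/2-\varepsilon$, and of order $R^2/\varepsilon^2$ for every fixed $C<1/2$. In the second range only the factor $\log n$ of [1] can be saved, and we save it. The lower bound already holds for three objects, and it allows polynomially many calls per round.

Second, sampling helps only if the points in the objects are not requested and $C\Lambda$ is small. For $C=\Theta(1/n)$ and $n\ge\Lambda$, a center costs $\Theta(R^4/\varepsilon^4)$ linear calls, regardless of $n$.

Third, projections reduce the number of rounds to its square root and no further. The number of projection calls has an intermediate rate $n\sqrt{C\Lambda}$. It connects the known rates for minimizing an average and for minimizing a maximum.

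The threshold comes from two geometric lemmas. One shows that smoothing all distances at scale $\mu$ costs only $\gamma\mu$. The other shows that approximating Soft-SIB is as hard as locating a common point of convex sets to accuracy $R/\sqrt\Lambda$.

***Related Work.*** For two polytopes, Gärtner and Jaggi [2] gave matching coreset bounds of order $1/\varepsilon$. Lan [3] proved lower bounds for methods that optimize over one set through a linear oracle, and [4, 5] treat strongly convex and smooth sets. Braun et al. [6] intersect two sets with linear oracles. Barakat et al. [7] obtain a $1/\varepsilon$ rate for symmetric cone games, but they need prox steps over both strategy sets. We know of no earlier lower bound that tracks the penalty parameter of Soft-SIB.

The Soft-SIB objective is a conditional value at risk [8] of the distances. Write $\delta$ for the accuracy. Woodworth and Srebro [9] proved the rate $\sqrt n/\delta$ for an average of $n\le\delta^{-2}$ Lipschitz functions with prox oracles. Carmon et al. [10] proved the lower bound $n\delta^{-2/3}$ for a maximum with gradient oracles. Levy et al. [11] and Carmon and Hausler [12] give first-order algorithms for intermediate objectives.

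Our hard instances use the chain of Nemirovski and Yudin [13, 14], the alternating links of [9], and the random placement of links from [10]. Our algorithms combine known tools: smoothing [15], composite Frank–Wolfe steps [16], mirror-prox [17], acceleration [18], and variance reduction [19]. Mirror-prox was combined with Frank–Wolfe steps in [20].

***Outline.*** Section 2 fixes the model. Section 3 proves the two geometric lemmas. Sections 4 and 5 treat linear and projection oracles. Section 6 discusses what remains open.

## 2 Soft-margin SIB and its oracles

Let $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$ be nonempty, compact and convex.

**Problem 1** (Soft-SIB [1])**.** Minimize $r+C\sum_i\xi_i$ subject to $\|z-v_i\|\le r+\xi_i$, $v_i\in\Omega_i$, $\xi_i\ge0$ and $r\ge0$.

Let $\alpha^*$ be the optimum and let $\mathcal P=\{\lambda\in[0,C]^n:\sum_i\lambda_i=1\}$. By linear programming duality,
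$$\Phi(a):=\max_{\lambda\in\mathcal P}\lambda^Ta=\min_{r\in\mathbb R}\Big\{r+C\sum_i(a_i-r)_+\Big\}.\tag{1}$$
The minimum is attained at an entry of $a$. The function $\Phi$ is convex and monotone, and $\Phi(a+s\mathbf 1)=\Phi(a)+s$.

Thus Problem 1 minimizes the *cost* $\Phi((\|z-v_i\|)_i)$. A *solution* is a tuple $(z,v_1,\dots,v_n)$ with $v_i\in\Omega_i$ and cost at most $(1+\varepsilon)\alpha^*$. A *center* is the point $z$ of some solution. Equivalently, it satisfies $F(z)\le(1+\varepsilon)\alpha^*$, where $F(z)=\Phi((\operatorname{dist}(z,\Omega_i))_i)$.

### 2.1 The oracle model

We scale the input so that its diameter is at most $R$ and $\alpha^*\ge1$. Algorithms know these bounds. Throughout,
$$n\ge3,\qquad 1/n\le C\le1,\qquad 0<\varepsilon\le1,\qquad R\ge12,$$
and $\Lambda$ exceeds a sufficiently large absolute constant. All hidden constants are absolute.

A *linear call* $(i,y)$ returns a maximizer of $y^Tv$ over $\Omega_i$, with ties broken by the oracle. A *projection call* $(i,y)$ returns the point of $\Omega_i$ nearest to $y$. A *round* is a batch of simultaneous calls. The subroutine of [1] is a round with one linear call per object.

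Computation between calls is free in the lower bounds. Randomized algorithms must succeed with probability at least $2/3$ on every input, within a fixed budget. Lower bounds on rounds allow $P$ calls per round, and we set $P=1$ when counting calls. For a large absolute constant $c_0$, put
$$d_0=\lceil c_0\Lambda^3\log(n\Lambda P)\rceil .$$

### 2.2 Hiding directions

We use the following standard device; see [9, 10]. A *frame* is a uniformly random orthonormal sequence $u_1,\dots,u_T$ in a given subspace. Different frames are independent. We compare the true run of an algorithm with an *ideal run*. In the ideal run, the vectors of each frame are revealed in order, and answers use only the vectors revealed so far.

Call $y$ *$\kappa$-orthogonal* to $u$ if $|u^Ty|\le\kappa\|y\|$. Given the history, an unrevealed frame vector is uniform on the sphere orthogonal to the revealed vectors of its frame. On the sphere of $\mathbb R^k$, a fixed $y$ fails to be $\kappa$-orthogonal with probability at most $2e^{-k\kappa^2/2}$.

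In each proof we test $O(n\Lambda P)$ vectors (queries, ideal answers and outputs), each against at most $\Lambda$ frame vectors that were unrevealed when it was determined. Let $\mathcal G$ be the event that all these pairs are $\kappa$-orthogonal. By a union bound, $\Pr[\mathcal G]\ge0.99$ once each frame lies in dimension $T+c\kappa^{-2}\log(n\Lambda P)$, for an absolute constant $c$. We will check that on $\mathcal G$ every ideal answer is the true answer. The two runs then coincide, by induction.

## 3 The threshold $C=1/2$

### 3.1 Smoothing an instance

For $0<\mu\le1$, let $h(w)=\|w\|$ if $\|w\|\ge\mu$, and $h(w)=(\|w\|^2+\mu^2)/(2\mu)$ otherwise. This function is convex and 1-Lipschitz, its gradient is $(1/\mu)$-Lipschitz, and
$$\|w\|\le h(w)\le\max\{\|w\|,\mu\},\qquad h(w)\le\|w\|+\mu/2 .$$
Let $\alpha_\mu$ be the minimum of $\Phi((h(z-v_i))_i)$ over $z$ and $v_i\in\Omega_i$. Projecting $z$ onto the convex hull of the $v_i$ increases no distance. So both $\alpha^*$ and $\alpha_\mu$ are attained with $z$ in the convex hull of the input.

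**Lemma 1.** $\alpha_\mu\le\alpha^*+\gamma\mu$.

*Proof.* Take an optimum of Problem 1, and order the distances $a_i=\|z-v_i\|$ so that $a_1\ge a_2\ge\cdots$. Put $\bar a=(a_1+a_2)/2$. Then $\alpha^*\ge\min\{C,1/2\}(a_1+a_2)$. Moving $z$ toward $v_1$ by $s\le(a_1-a_2)/2$ makes the first distance $a_1-s$ and the others at most $a_2+s$.

If $C\ge1/2$ or $\bar a\le\mu$, take $s=(a_1-a_2)/2$. Every value of $h$ is then at most $\max\{\bar a,\mu\}\le\alpha^*$.

If $C<1/2$ and $a_2<\mu<\bar a$, take $s=\mu-a_2$. The smoothed cost is at most
$$C(a_1+a_2-\mu)+(1-C)\mu=C(a_1+a_2)+\gamma\mu .$$

If $C<1/2$ and $\mu\le a_2$, leave $z$ in place. A maximizer in (1) for the vector $(\max\{a_i,\mu\})_i$ puts weight $C$ on each of the first two entries, which are unchanged. The other entries have total weight $\gamma$ and have grown by at most $\mu$. ∎

### 3.2 Lifting an intersection problem

Set $\bar C=\min\{C,1/2\}$ and
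$$q=\max\{1,\lfloor1/(4\bar C)\rfloor\},\qquad\theta=q\bar C,\qquad H=1/\theta .$$
If $q=1$, then $1/8<\theta\le1/2$ and $1-2\theta=\gamma$. If $q\ge2$, then $1/6\le\theta\le1/4$ and $\gamma\ge3/4$. In both cases,
$$3q\le n,\qquad q\le1/C,\qquad 2\le H\le8,\qquad\gamma/2\le1-2\theta\le\gamma.\tag{2}$$
We also fix
$$\rho=R/3,\qquad\eta=\frac{R}{\sqrt\Lambda}=\frac{\varepsilon}{\sqrt{\varepsilon+\gamma}},\qquad\sigma=112\eta .$$
Note that $\rho^2/\sigma^2=\Theta(\Lambda)$.

Let $K_1,\dots,K_n$ be nonempty compact convex subsets of $B=B(0,\rho)\subset\mathbb R^{d-1}$. The first $q$ sets are the *anchors*. The *lifted instance* has $\Omega_i=K_i\times\{H\}$ for the anchors and $\Omega_i=K_i\times\{0\}$ for the other sets. A call to $\Omega_i$ amounts to a call to $K_i$.

**Lemma 2.** *The lifted instance has diameter at most $R$ and $\alpha^*\ge1$. Suppose some point $x^*$ lies in every anchor and within distance $\eta$ of every other $K_i$. Consider any solution, with $z=(x,s)$ and with $w_i\in K_i$ the horizontal part of $v_i$. Then every set $I$ of at least $q/2$ non-anchor indices satisfies*
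$$\frac1{|I|}\sum_{i\in I}\|x-w_i\|\le\sigma.\tag{3}$$

*Proof.* The squared diameter is at most $4R^2/9+64\le R^2$.

(i) *Cost from below.* Consider any feasible tuple. Let $|I|=q$, and let $b$ be the left side of (3). In (1), put weight $\bar C$ on each anchor and each index in $I$. Spread the remaining weight $1-2\theta$ over the other indices, which is possible because $n\bar C\ge1$. By convexity, the cost is at least
$$\theta|H-s|+\theta\sqrt{b^2+s^2}+(1-2\theta)|s| .$$
Clamping $s$ to $[0,H]$ only lowers this expression, and it then equals
$$1+\theta\big(\sqrt{b^2+s^2}-s\big)+(1-2\theta)s.\tag{4}$$
In particular $\alpha^*\ge1$.

(ii) *The optimum from above.* Take the point $(x^*,s_0)$ with $s_0=\varepsilon/(\varepsilon+\gamma)\le H/2$. It is at distance $H-s_0$ from the anchors. It is within $s_0+\eta^2/(2s_0)=s_0+\varepsilon/2$ of the other objects. If $C\le1/2$, its cost is at most $1+(1-2\theta)s_0+\varepsilon/2$. If $C>1/2$, then $H=2$ and $s_0=1$, so its cost is at most $1+\varepsilon/2$. Hence $\alpha^*\le1+3\varepsilon/2$, and every solution costs at most $1+4\varepsilon$.

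(iii) *Comparison.* For a solution, (2) and (4) give
$$\sqrt{b^2+s^2}\le s+32\varepsilon,\qquad s\le\min\{8,8\varepsilon/\gamma\}\le\frac{16\varepsilon}{\varepsilon+\gamma}.$$
Since $\varepsilon^2\le2\eta^2$, we get $b^2\le64\varepsilon s+1024\varepsilon^2\le3072\eta^2$. So $b\le56\eta$. For $|I|>q$, average over the $q$-subsets of $I$. For $q/2\le|I|<q$, extend $I$ to $q$ indices, which loses at most a factor 2. ∎

In the constructions below, every $K_i$ that is not specified equals $B$.

## 4 Linear optimization oracles

For a frame $u_1,\dots,u_T$ with $T\le\Lambda$, set $\kappa=1/(300T^{3/2})$. Define the *chain* $L$ and its *decoy* $L^0$, inside the space of the frame, by
$$L=\frac\rho4\,\operatorname{conv}\bigcup_{t=1}^TB\big(u_t,\,3(T+1-t)\kappa\big),\qquad L^0=\operatorname{conv}(L\cup\{0\}).$$
Ties are broken toward the ball of least index, and the zero query is answered by $\rho u_1/4$.

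Put $\bar u=T^{-1/2}\sum_tu_t$ and $a=\rho/(4\sqrt T)$. All radii are at most $1/(100\sqrt T)$, so
$$a\bar u\in L\subseteq B(0,0.26\rho),\qquad\bar u^Tw\ge0.99a\quad\text{for all }w\in L.\tag{5}$$

In the ideal run, the $j$-th call to a chain, for $j\le T$, reveals $u_j$ and is answered using only the first $j$ balls. Later calls are answered truthfully. When counting rounds, we instead reveal $u_j$ in round $j$. A space of dimension $d_0$ is large enough for Section 2.2.

**Lemma 3.** *On $\mathcal G$, the answers from the first $j\le T$ balls are correct for both $L$ and $L^0$. If $t$ vectors have been revealed at the end, then an output vector $x$ tested against this frame satisfies*
$$\bar u^Tx\le\sqrt{(t+1)/T}\,\|x\|.\tag{6}$$

*Proof.* Let $y$ be a unit query made just before $u_j$ is revealed, and ignore the factor $\rho/4$. Ball $j$ scores at least $3(T+1-j)\kappa-\kappa$. Every later ball, and the origin, scores at most $3(T-j)\kappa+\kappa$, which is smaller.

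For (6), split the sum defining $\bar u$ into revealed and unrevealed vectors. This gives $\sqrt T\,\bar u^Tx\le(\sqrt t+T\kappa)\|x\|$, and $T\kappa\le\sqrt{t+1}-\sqrt t$ for $t\le T$. ∎

### 4.1 Computing a solution

**Theorem 1.** *Let $d>d_0$. Every randomized algorithm that computes a solution from linear calls needs $\Omega(n\Lambda)$ calls. With at most $P$ calls per round, it needs $\Omega(\Lambda)$ rounds.*

*Proof.* Take $T=\lceil\Lambda/144\rceil$, so that $a\le\eta$. Let $q$ of the non-anchor sets be $\{0\}$. Let the other $n-2q\ge q$ be independent chains in $\mathbb R^{d-1}$. By (5), Lemma 2 applies with $x^*=0$.

Suppose that $\mathcal G$ holds and the algorithm succeeds. Applying (3) to the copies of $\{0\}$ gives $\|x\|\le\sigma$. Applying it to the chains then shows that the average of $\|w_i\|$ over the chains is at most $2\sigma$.

Let $t_i$ be the number of revealed vectors of chain $i$. Since $w_i$ lies in that chain, (5) and (6) give $\|w_i\|\ge\rho/(5\sqrt{t_i+1})$. By Jensen's inequality, the average of the $t_i$ is at least $\rho^2/(100\sigma^2)-1=\Omega(\Lambda)$.

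There are at least $n/3$ chains. Each $t_i$ is at most the number of calls to chain $i$, or the number of rounds in the round version. So an algorithm with a smaller budget succeeds with probability at most $0.01$. ∎

### 4.2 Computing a center

The origin is a center of the preceding instance, so centers require different constructions.

**Theorem 2.** *Let $d\ge n\Lambda$. Every deterministic algorithm that computes a center from linear calls needs $\Omega(n\Lambda)$ calls, even if all objects are simplices.*

*Proof.* Suppose the algorithm makes $Q\le n\Lambda/3$ calls. We keep a list of vertices for each $K_i$. At a call to $K_i$, choose a unit vector $u$ orthogonal to all listed vertices and all queries so far, including the current one. Append $\rho u$ to list $i$, and return the earliest maximizer in that list. Its score is nonnegative, while every vertex added later has score zero. So the answer stays valid.

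At the end, choose a unit vector $u^*$ orthogonal to all vertices, all queries, and the horizontal part $x$ of the output. Append $\rho u^*$ to every list, and let $K_i$ be the convex hull of list $i$. Lemma 2 applies with $x^*=\rho u^*$.

Let $t_i$ count the calls to $K_i$. Apply (3) to all $n-q\ge2$ non-anchor sets. By Markov's inequality, more than half of them satisfy both $\|x-w_i\|\le4\sigma$ and $t_i\le4Q/(n-q)$. Take two such indices $i$ and $i'$.

Let $1-\beta$ be the weight of $\rho u^*$ in $w_i$. Then $(1-\beta)\rho=(u^*)^T(w_i-x)\le4\sigma$, so $\beta\ge1/2$. The component of $w_i-w_{i'}$ along the other $t_i$ vertices of $K_i$ has norm at least $\beta\rho/\sqrt{t_i}$. Its norm is also at most $8\sigma$. Hence $t_i\ge\rho^2/(256\sigma^2)$, and $Q=\Omega(n\Lambda)$. ∎

**Theorem 3.** *Let $d>nd_0$. Every randomized algorithm that computes a center from linear calls needs $\Omega(n\Lambda\min\{1,C\Lambda\})$ calls.*

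*Proof.* (i) *The instance.* Put
$$T=\Big\lfloor\frac{\rho^2}{144\sigma^2}\Big\rfloor,\qquad m=\min\{q,T\},\qquad g=\Big\lfloor\frac{n-2q}{q}\Big\rfloor\ge\frac n{6q}.$$
Then $a\ge3\sigma$, and we may assume $T\ge60$. Fix $mg$ mutually orthogonal subspaces $E_i$ of dimension $d_0$, each with its own frame.

Declare each $i$ *real* with probability $1/g$, independently. Let $L_i$ be the chain of frame $i$ if $i$ is real, and its decoy otherwise. The instance contains $\lfloor q/m\rfloor$ copies of each set
$$K_i=L_i+\big(B(0,3\rho/4)\cap E_i^\perp\big)\subseteq B,$$
and $q$ copies of $B(0,3a\sqrt m)$. These are at most $n-q$ sets in total. A call to any copy of $K_i$ is one call to $L_i$ and a known computation in $E_i^\perp$.

The number $M$ of real indices is binomial with integer mean $m$. Such a mean is a median [21], so $\Pr[M<m]\le1/2$. By Chebyshev's inequality, $\Pr[M>9m]\le1/64$. If $M\le9m$, then $x^*=a\sum_{i\text{ real}}\bar u_i$ has norm at most $3a\sqrt m\le3\rho/4$. It therefore lies in every set.

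(ii) *Success requires many calls to real chains.* Suppose that $m\le M\le9m$, that $\mathcal G$ holds, and that the algorithm succeeds. By (3), $\|x\|\le3a\sqrt m+\sigma\le\frac{10}3a\sqrt m$.

Choose a set $J$ of $m$ real indices. Their copies number at least $q/2$, so (3) applies to them. Let $x_i$ be the component of $x$ in $E_i$, and let $t_i$ count the revealed vectors of frame $i$. By (5), (6) and Cauchy–Schwarz,
$$\frac{ma}3\ \ge\ \sum_{i\in J}\big(0.99a-\bar u_i^Tx_i\big)\ \ge\ 0.99ma-\Big(\sum_{i\in J}\frac{t_i+1}T\Big)^{1/2}\|x\| .$$
Thus $\sum_{i\in J}(t_i+1)\ge mT/30$, and so $\sum_{i\text{ real}}t_i\ge mT/60$.

(iii) *Real chains are rarely called.* In the ideal run, the status of $i$ has no effect before its $(T+1)$-th call. So $t_i\le T$ is independent of that status. For a budget $Q$, this gives $\mathbb E\sum_{i\text{ real}}t_i\le Q/g$.

If $Q\le mgT/600$, the conclusion of (ii) has probability at most $0.1$. The success probability is then at most $1/2+1/64+0.01+0.1<2/3$. Finally, (2) gives $mgT\ge\frac16nT\min\{1,CT\}$. ∎

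### 4.3 Matching algorithms

Fix $z_0\in\Omega_1$, obtained from one call, and let $Z=B(z_0,R)$. This ball contains the convex hull of the input. Write $\tau_t=2/(t+1)$ and $A_t=t(t+1)/2$.

**Algorithm 1.** Obtain points $v_{0,i}\in\Omega_i$ in an initial round. For $t=1,\dots,T$:

1. For each $i$, put $w_i=z_{t-1}-v_{t-1,i}$ and $g_i=\nabla h(w_i)$. Let $s_i$ be the answer to the linear call $(i,g_i)$.
2. Define $\ell_{t,i}(z)=h(w_i)+g_i^T(z-s_i-w_i)$, and choose $\hat z_t\in Z$ as described below.
3. Put $z_t=(1-\tau_t)z_{t-1}+\tau_t\hat z_t$ and $v_{t,i}=(1-\tau_t)v_{t-1,i}+\tau_ts_i$.

**Theorem 4.** *In every dimension, a deterministic algorithm computes a solution in $O(\Lambda)$ rounds of one linear call per object. If a round takes time $S$, the running time is $O(\Lambda(S+nd)+R\,nd\sqrt{\log n}/\varepsilon)$.*

*Proof.* (i) *One object.* By convexity and the choice of $s_i$,
$$\ell_{t,i}(z)\le h(z-v)\qquad\text{for all }z\text{ and all }v\in\Omega_i.\tag{7}$$
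Since $\|\hat z_t-s_i-w_i\|\le3R$, smoothness gives
$$h(z_t-v_{t,i})\le(1-\tau_t)h(w_i)+\tau_t\ell_{t,i}(\hat z_t)+\frac{9\tau_t^2R^2}{2\mu}.$$
Multiply by $A_t$ and sum over $t$. Using $A_t(1-\tau_t)=A_{t-1}$ and $A_t\tau_t^2\le2$, we obtain
$$h(z_T-v_{T,i})\le\frac1{A_T}\sum_{t=1}^Tt\,\ell_{t,i}(\hat z_t)+\frac{18R^2}{\mu T}.\tag{8}$$

(ii) *Choosing $\hat z_t$.* Let $\nu=R/\sqrt{\ln n}$. Give $Z\times\mathcal P$ the norm $(\|z\|^2/\nu+\nu\|\lambda\|_1^2)^{1/2}$. The function $\|z-z_0\|^2/(2\nu)+\nu\sum_i\lambda_i\ln\lambda_i$ is 1-strongly convex in this norm. Let $V$ be its Bregman divergence. Measured from the starting point $(z_0,\mathbf 1/n)$, it is at most $\frac32R\sqrt{\ln n}$.

The operator $G_t(z,\lambda)=(\sum_i\lambda_ig_i,\,-\ell_t(z))$ is 1-Lipschitz. A mirror-prox step of size $\beta\le1$ from $u$ computes
$$\hat u=\arg\min\{\beta\langle G_t(u),\cdot\rangle+V_u(\cdot)\},\qquad u^+=\arg\min\{\beta\langle G_t(\hat u),\cdot\rangle+V_u(\cdot)\}.$$
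It satisfies $\beta\langle G_t(\hat u),\hat u-u'\rangle\le V_u(u')-V_{u^+}(u')$ for all $u'$ [17]. For $\hat u=(\hat z,\hat\lambda)$ and $u'=(z,\lambda)$, the inner product equals $\lambda^T\ell_t(\hat z)-\hat\lambda^T\ell_t(z)$.

In round $t$, make $J$ steps of size $t/T$, continuing from the previous round. Let $\hat z_t$ be the average of the $J$ points $\hat z$. Take $z$ to attain $\alpha_\mu$, so that $\hat\lambda^T\ell_t(z)\le\alpha_\mu$ by (7). Telescoping gives, for every $\lambda\in\mathcal P$,
$$\frac1{A_T}\sum_tt\,\lambda^T\ell_t(\hat z_t)\le\alpha_\mu+\frac{3R\sqrt{\ln n}}{JT}.$$

(iii) *Parameters.* Take $\mu=\varepsilon/(2(\varepsilon+\gamma))$. Then $\gamma\mu\le\varepsilon/2$ and $R^2/\mu=2\varepsilon\Lambda$. Take $T=\lceil144\Lambda\rceil$ and $J=\lceil12R\sqrt{\ln n}/(\varepsilon T)\rceil$. By Lemma 1, (8) and (ii), the cost is at most $\alpha^*+\varepsilon/2+\varepsilon/4+\varepsilon/4$.

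An entropy step over $\mathcal P$ has the form $\lambda_i=\min\{C,c\tilde\lambda_i\}$, and a median search finds $c$ in $O(n)$ time. So each mirror-prox step takes $O(nd)$ time. ∎

**Theorem 5.** *In every dimension, a randomized algorithm computes a center with $O(nCR^4/\varepsilon^4)$ linear calls, or with $O(nCR^2/\varepsilon^2)$ projection calls.*

*Proof.* (i) *Affine minorants.* Put $\delta=\varepsilon/6$. Given $i$ and $z\in Z$, we need a 1-Lipschitz affine function $\ell\le\operatorname{dist}(\cdot,\Omega_i)$ with $\ell(z)\ge\operatorname{dist}(z,\Omega_i)-\delta$. One projection call gives a tangent of the distance function.

With linear calls, run Algorithm 1 on $\Omega_i$ alone, with $\mu=\delta$, with all $z_t=\hat z_t=z$, and for $T=\lceil36R^2/\delta^2\rceil$ steps. By (7) and (8), the function $A_T^{-1}\sum_tt\,\ell_{t,i}-\delta/2$ qualifies.

(ii) *Sampling.* Put $\omega=nC\ge1$, $N=\lceil729\omega R^2/\varepsilon^2\rceil$ and $\beta=R/\sqrt{\omega N}$. Start at $(z_1,r_1)=(z_0,0)$. At step $t\le N$, sample an object uniformly and compute its minorant $\ell_t$ at $z_t$. Then take a projected subgradient step of size $\beta$ on $Z\times\mathbb R$ for
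$$f_t(z,r)=r+\omega(\ell_t(z)-r)_+ .$$

Let $b_t$ be the indicator of $\ell_t(z_t)>r_t$, so that $r_{t+1}=r_t-\beta(1-\omega b_t)$. Since $\ell_t(z_t)\le2R$, we always have $r_t\le2R+\beta\omega$. Summing the updates gives $\omega\sum_tb_t\le N+2R/\beta+\omega\le3N$. The squared subgradient norms therefore sum to at most $\sum_t(2\omega^2b_t+1)\le7\omega N$.

Take an optimum $(z^*,r^*)\in Z\times[0,R]$ of Problem 1. The usual subgradient inequality gives
$$\sum_t\big(f_t(z_t,r_t)-f_t(z^*,r^*)\big)\le\frac{R^2}\beta+\frac72\beta\omega N\le\frac{\varepsilon N}6 .$$
By (1), $\mathbb Ef_t(z^*,r^*)\le\alpha^*$ and $\mathbb Ef_t(z_t,r_t)\ge\mathbb EF(z_t)-\delta$. So the average $\bar z$ of the $z_t$ satisfies $\mathbb EF(\bar z)\le\alpha^*+\varepsilon/3$. Markov's inequality completes the proof. ∎

If $C\Lambda\le1$, then $\gamma\ge1/2$ and $R^2/\varepsilon^2\le2\Lambda$. Hence Theorems 4 and 5 match Theorems 1–3 for every $C$.

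**Corollary 1.** *Let $C\le1/2-c$ for a constant $c>0$, and let $d>d_0$ with $P=n$. Then a solution takes $\Theta(R^2/\varepsilon^2)$ uses of the subroutine of [1], with constants depending only on $c$.*

## 5 Projection oracles

Take $p$ frames $(u_{c,t})_{t\le T}$ in mutually orthogonal subspaces. Put $a=\rho/\sqrt{pT}$ and $\kappa=a/(8T\rho)$. Write $\xi_{c,t}(x)=u_{c,t}^Tx$ and $\xi_{c,0}(x)=a$. Define the *excess* and the *slab*
$$e_{c,t}(x)=\Big(|\xi_{c,t}(x)-\xi_{c,t-1}(x)|-\frac a{4T}\Big)_+,\qquad S_{c,t}=\{x:e_{c,t}(x)=0\}.$$
The following facts are immediate from the definitions and the triangle inequality.

- (S1) The point $x^*=a\sum_{c,t}u_{c,t}$ lies in $B$ and in every slab.
- (S2) For $t\ge2$, a point of $B$ that is $\kappa$-orthogonal to $u_{c,t-1}$ and $u_{c,t}$ lies in $S_{c,t}$.
- (S3) If $\|x\|\le2\rho$ and $x$ is $\kappa$-orthogonal to $u_{c,T}$, then $\sum_te_{c,t}(x)\ge a/2$.

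By (3), the horizontal part of a center satisfies $\|x\|\le\rho+\sigma\le2\rho$. Both constructions below have $p\le\Lambda$ and $p\kappa^{-2}=O(\Lambda^2)$. So $d>d_0$ is enough for Section 2.2.

### 5.1 Rounds

**Theorem 6.** *In every dimension, a deterministic algorithm computes a solution in $O(\sqrt\Lambda)$ rounds of one projection call per object. If $d>d_0$, every randomized algorithm with at most $P$ projection calls per round needs $\Omega(\sqrt\Lambda)$ rounds, even for a center.*

*Proof.* (i) *Lower bound.* Take $p=1$ and $T=\lfloor\rho/(7\sigma)\rfloor$, and drop the index $c$. Let $K_{\rm odd}$ be the intersection of $B$ with the odd slabs, and define $K_{\rm even}$ likewise. Use $q$ copies of each.

In round $j<T$ of the ideal run, reveal $u_j$ and project as if only the slabs $S_1,\dots,S_j$ existed. For the set whose next omitted slab is $S_{j+1}$, this answer is determined before $u_j$ is revealed. For the other set, the omitted slabs involve only $u_{j+1},u_{j+2},\dots$. So on $\mathcal G$, by (S2), each answer lies in all omitted slabs of its set. It is therefore the true projection.

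After fewer than $T$ rounds, $u_T$ is unrevealed. If the algorithm succeeds on $\mathcal G$, then by (S3) the excesses of one parity sum to at least $a/4$. Slabs of equal parity have orthogonal normals $u_t-u_{t-1}$ (with $u_0=0$) of norm at most $\sqrt2$. So $x$ is at distance at least $a/(4\sqrt{2T})>\rho/(6T)>\sigma$ from $K_{\rm odd}$ or from $K_{\rm even}$. This contradicts (3).

(ii) *Upper bound.* Let $\phi_i(z)=\min_{v\in\Omega_i}h(z-v)$. If $s_i$ is the projection of a point $y$ on $\Omega_i$, then $s_i$ maximizes $\nabla h(y-s_i)^Tv$ over $\Omega_i$. As in (7), the function $\ell_i(z)=h(y-s_i)+\nabla h(y-s_i)^T(z-y)$ satisfies
$$\ell_i(z)\le\phi_i(z)\le\ell_i(z)+\frac{\|z-y\|^2}{2\mu}.\tag{9}$$

Start with $\hat z_0=z_0$. In round $t$, form $\ell$ at $y=(1-\tau_t)z_{t-1}+\tau_t\hat z_{t-1}$, and set
$$\hat z_t=\arg\min_z\Big\{\Phi(\ell(z))+\frac{\tau_t}{2\mu}\|z-\hat z_{t-1}\|^2\Big\},\qquad z_t=(1-\tau_t)z_{t-1}+\tau_t\hat z_t .$$
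Let $z^\mu\in Z$ attain $\alpha_\mu$, and let $\Delta_t=\Phi(\phi(z_t))-\alpha_\mu\ge0$. By (9) and the strong convexity of the step,
$$\Delta_t\le(1-\tau_t)\Delta_{t-1}+\frac{\tau_t^2}{2\mu}\big(\|z^\mu-\hat z_{t-1}\|^2-\|z^\mu-\hat z_t\|^2\big).$$
Since $\tau_1=1$ and $(1-\tau_t)/\tau_t^2\le1/\tau_{t-1}^2$, this telescopes to $\Delta_T\le2R^2/(\mu T^2)$. With $\mu$ as in Theorem 4 and $T=\lceil\sqrt{8\Lambda}\rceil$, we get $\Delta_T\le\varepsilon/2$. Lemma 1 shows that $z_T$ is a center, and one more round gives the points $v_i$. ∎

### 5.2 Individual calls

**Theorem 7.** *Consider randomized algorithms that compute a center from projection calls.*

1. *If $d>d_0$ and $n\ge\Lambda^{1/3}$, they need $\Omega(n\min\{C\Lambda,\sqrt{C\Lambda},\Lambda^{1/3}\})$ calls.*
2. *If $C\le1/4$, then $O(\min\{nC\Lambda,\ n\sqrt{C\Lambda}+n\log\Lambda\})$ calls suffice in every dimension.*

*Proof.* (i) *The instance.* Put $\Lambda'=\rho^2/(25\sigma^2)=\Lambda/1680^2$. Choose $p$ and $T$ as follows.

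- If $q\ge\Lambda'$, take $T=1$ and $p=\lfloor\Lambda'\rfloor$.
- If $\Lambda'^{1/3}\le q<\Lambda'$, take $T=\lfloor\sqrt{\Lambda'/q}\rfloor$ and $p=\lfloor q/T\rfloor$.
- If $q<\Lambda'^{1/3}$, take $T=\lfloor\Lambda'^{1/3}\rfloor$ and $p=1$.

In each case $pT^3\le\Lambda'$, and the number of slabs $m=pT$ is at most $n/3$.

Let $k=\max\{1,\lfloor q/m\rfloor\}$. Group the non-anchor indices into $N=\lfloor(n-q)/k\rfloor$ *slots* of $k$ indices each. By (2), $N\ge2m$ and $N\ge\frac n3\min\{1,m/q\}$. Consequently
$$NT=\Omega\big(n\min\{C\Lambda,\sqrt{C\Lambda},\Lambda^{1/3}\}\big).$$
Place the slabs in distinct slots uniformly at random. The sets in the slot of $S_{c,t}$ all equal $B\cap S_{c,t}$.

(ii) *The ideal run.* Suppose $j$ vectors of frame $c$ have been revealed, and the slot of $S_{c,t}$ is called. If $t\le j+1$, answer truthfully, and reveal $u_{c,j+1}$ if $t=j+1$. If $t\ge j+2$, project onto $B$, as for an empty slot. By (S2), this is the true answer on $\mathcal G$.

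(iii) *Progress is slow.* Fix $c$ and $t$. Condition on all frames, on the random bits of the algorithm, and on the slots of all slabs except $S_{c,t},\dots,S_{c,T}$. This determines the ideal run until $u_{c,t-1}$ is revealed. The slot of $S_{c,t}$ is still uniform over more than $N/2$ slots, and it affects nothing until it is called. So $u_{c,t}$ is revealed within $N/20$ further calls with probability at most $0.1$. For $t=1$, we count from the start.

To finish frame $c$ within $NT/40$ calls, at least half of these $T$ waiting times must be that short. By Markov's inequality, this has probability at most $0.2$. By Markov's inequality again, with probability at least $1/2$, at least $0.6p$ frames remain unfinished.

Suppose this happens, $\mathcal G$ holds, and the algorithm succeeds. The distance from $x$ to $S_{c,t}$ is at least $e_{c,t}(x)/\sqrt2$. By (S3), the average distance to the $m$ slabs is at least
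$$\frac{0.6a}{2\sqrt2\,T}>\frac\rho{5\sqrt{pT^3}}\ge\sigma .$$
The slabs occupy $mk\ge q/2$ indices, so this contradicts (3). Hence $NT/40$ calls give success probability at most $0.51$. This proves the first claim.

(iv) *Upper bound.* Here $R^2/\varepsilon^2\le2\Lambda$, so Theorem 5 gives the term $nC\Lambda$.

For the other term we use the following result of Allen-Zhu [19]. An average of $n$ convex $L$-smooth functions can be minimized over a convex set, to expected error $\varepsilon'$, with $O(n\log(\Delta/\varepsilon')+D\sqrt{nL/\varepsilon'})$ component gradients. Here $\Delta$ bounds the initial gap and $D$ bounds the initial distance to a minimizer.

Take $\mu=\varepsilon'=\varepsilon/12$. Let $\psi$ vanish on $(-\infty,0]$ and have derivative $\min\{s/\mu,1\}$ for $s>0$. Then $(s-\mu)_+\le\psi(s)\le s_+$. On $Z\times[0,2R]$, define
$$f_i(z,r)=r+nC\,\psi(\phi_i(z)-r).$$
By (9), $f_i$ is convex and $O(nC/\varepsilon)$-smooth, and its gradient costs one projection call.

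By (1), the average $f$ of the $f_i$ satisfies $f(z,r)\ge F(z)-\mu$. Evaluating at $(z^*,r^*+\mu/2)$ shows $\min f\le\alpha^*+\mu/2$. Starting at $(z_0,2R)$, we have $\Delta\le2R$ and $D\le3R$. So $O(n\log\Lambda+n\sqrt C\,R/\varepsilon)$ calls give $\mathbb EF(z)\le\alpha^*+\varepsilon/3$, and Markov's inequality applies. ∎

*Remark 1.* If $C\le\Lambda^{-1/3}$, then $n\ge1/C\ge\Lambda^{1/3}$, and the two parts of Theorem 7 agree up to the term $n\log\Lambda$. Up to logarithmic factors, the third term of the lower bound has the order of the first-order bound $\widetilde O(n(R/\varepsilon)^{2/3}+R^2/\varepsilon^2)$ of [12] when $C\le1/4$ and $n\ge\Lambda^{2/3}$.

## 6 Discussion

In high dimension, the cost of Soft-SIB with linear oracles is now known up to constant factors for all $n\ge3$ and all $C\in[1/n,1]$. For fixed $C<1/2$, no algorithm that sees the objects only through the subroutine of [1] can improve the exponent of $R$ or of $\varepsilon$. A faster rate needs stronger access to the objects, and projections give $\Theta(R/\varepsilon)$ rounds.

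These are oracle bounds. They do not restrict algorithms that use an explicit description of points, balls or boxes, and we have not optimized the dimension that they require. Unlike the algorithm of [1], ours are given bounds on the diameter and the optimum. For $C>\Lambda^{-1/3}$, we have not determined the number of projection calls over the whole parameter range.
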